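# On the calm B-differentiability of projectors onto polyhedral sections of Gårding cones and its applications

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projector onto a circular cone is known to be calmly B-differentiable. Up to a linear change of variables, a circular cone is the case $k=2$ of the Gårding cone $\mathcal G_k^n$, on which the first $k$ elementary symmetric polynomials of $n$ variables are nonnegative. We prove that, for all $1\le k\le n$, the projector onto any nonempty set defined by one affine constraint with values in $\mathcal G_k^n$ and finitely many linear constraints is strongly semismooth, and hence calmly B-differentiable, at every point. No constraint qualification is needed. The same conclusion holds for every derivative relaxation of a symmetric cone, without additional constraints. When the cone is circular, one may also pass to the closure of any linear image of the constraint set. Examples show that calm B-differentiability can fail for two circular cone constraints, and for linear images when $k=3$. As an application, the proximal and Fréchet normal cones to the associated complementarity sets coincide, and we compute them explicitly for $\mathcal G_k^n$.

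**Key words:** calm B-differentiability, strong semismoothness, circular cone, Gårding cone, derivative relaxation, complementarity set

## 1. INTRODUCTION

Conic complementarity conditions can be written as equations involving a metric projector, so their analysis depends on how well the projector is approximated by its directional derivative. Calm B-differentiability means that the error is of second order. It was established for the semidefinite cone by Ding, Sun and Ye [1] and for the second-order cone by Ye and Zhou [2]. In both papers it serves to identify the proximal and Fréchet normal cones to the complementarity set. Thinh [3] proved it for circular cones and computed the corresponding Fréchet normal cone.

Strong semismoothness [4] is a stronger property. It is known for the semidefinite cone [5] and for all symmetric cones [6], but it is easily lost when linear constraints are added. Chen, Ma and Sun [7] recall that affine sections of a second-order cone retain it, and they show that sections of semidefinite cones can fail to be semismooth of any prescribed positive order. Strong semismoothness is asserted for linear images of symmetric cones in [8]. For non-injective maps the examples of [7] show that a restriction is needed, and we do not use that assertion. For general semialgebraic convex sets, semismoothness is known with an unspecified order [9].

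Circular cones also belong to a second classical family, the Gårding cones $\mathcal G_k^n$ [10]. Their sections include Renegar's derivative relaxations of polyhedral cones [11, 12]. Their matrix versions run from a circular cone ($k=2$) to the semidefinite cone ($k=n$). Projections onto these cones have been studied numerically [13]. For $3\le k\le n-1$, we know of no earlier proof of a second-order error estimate, even for the cone itself.

In Section 3 we prove strong semismoothness for all these cones, and for arbitrary polyhedral sections of $\mathcal G_k^n$, however degenerate. This contains [3, Theorem 3.2] and the results just quoted on symmetric cones and on sections of the second-order cone. The main step is to describe the boundary near a singular point in reciprocal coordinates, in which it becomes smooth. Section 4 treats the normal cones to the complementarity set.

## 2. PRELIMINARIES

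All spaces are finite-dimensional and Euclidean. For a nonempty closed convex set $C$, we write $\Pi_C$ for the projector and $N_C$ for the normal cone. The dual and polar of a cone $K$ are $K^*$ and $K^\circ=-K^*$. For a closed set $S$, $T_S(s)$ is the contingent cone and $\widehat N_S(s)=T_S(s)^\circ$ is the Fréchet normal cone. The proximal normal cone $N^\pi_S(s)$ consists of the vectors $v$ such that $\langle v,s'-s\rangle\le c\|s'-s\|^2$ for some $c$ and all $s'\in S$ near $s$.

The *complementarity set* of $C$ is
$$\Gamma_C:=\{(x,y)\mid x\in C,\ -y\in N_C(x)\}=\{(\Pi_C(z),\Pi_C(z)-z)\mid z \text{ arbitrary}\}.$$
Its parametrization by $z=x-y$ is bi-Lipschitz. If $C$ is a cone, then $\Gamma_C=\{(x,y)\in C\times C^*\mid\langle x,y\rangle=0\}$.

The *circular cone* is $\mathcal K_\theta:=\{(x_0,x_r)\mid x_0\tan\theta\ge\|x_r\|\}$, where $0<\theta<\pi/2$. Let $\sigma_j$ be the $j$th elementary symmetric polynomial, with $\sigma_0=1$, and with $\sigma_j=0$ when $j$ is negative or exceeds the number of variables. The *Gårding cone* is
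$$\mathcal G_k=\mathcal G_k^n:=\{x\in\mathbb R^n\mid\sigma_1(x)\ge0,\dots,\sigma_k(x)\ge0\},\qquad 1\le k\le n.$$
We use the following standard facts [10, 11].

- $\mathcal G_k$ is a closed convex cone containing $\mathbb R^n_+$. In particular, $\mathcal G_k^*\subset\mathbb R^n_+$.
- Its interior is $\{\sigma_1>0,\dots,\sigma_k>0\}$, and $\sigma_k$ vanishes on its boundary.
- If $x\in\operatorname{int}\mathcal G_k$ and $\xi\in\mathbb R^n$, then $s\mapsto\sigma_k(x+s\xi)$ has only real zeros.

Put $\mathbf 1=(1,\dots,1)$. Since $\|x\|^2=\sigma_1^2-2\sigma_2$, we have $\mathcal G_2=\{x\mid\langle\mathbf 1,x\rangle\ge\|x\|\}$. Thus every circular cone in $\mathbb R^n$ is linearly isomorphic to $\mathcal G_2^n$, and $\mathcal G_k$ is pointed for $k\ge2$.

The next lemma is essentially contained in Renegar's work [11]. We include a proof.

**Lemma 2.1** Let $x\in\operatorname{bd}\mathcal G_k\setminus\mathbb R^n_+$.

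(a) We have $\sigma_j(x)>0$ for $0\le j<k$, and $\sigma_{k+1}(x)<0$. Near $x$, the cone is given by $\sigma_k\ge0$. Moreover, $\nabla\sigma_k(x)\neq0$ and $\mathcal G_k^*\cap x^\perp=\mathbb R_+\nabla\sigma_k(x)$.

(b) If $k\ge2$ and $\langle\nabla\sigma_k(x),\xi\rangle=\langle\nabla^2\sigma_k(x)\xi,\xi\rangle=0$, then $\xi\in\mathbb Rx$.

*Proof.* (a) The polynomial $f(t)=\prod_i(1+tx_i)=\sum_j\sigma_j(x)t^j$ has only real zeros, and one of them is positive. Hence some coefficient is negative, so $\deg f>k$. By de Gua's rule for real-rooted polynomials, $\sigma_j(x)=0$ with $0<j<\deg f$ implies $\sigma_{j-1}(x)\sigma_{j+1}(x)<0$. This gives the stated signs. The rest follows from $\langle\nabla\sigma_k(x),\mathbf 1\rangle=(n-k+1)\sigma_{k-1}(x)>0$.

(b) Suppose that $\sigma_k(x+s\xi)=cs^m+O(s^{m+1})$ with $c\ne0$. Then $m\ge3$. As $\varepsilon\downarrow0$, the real-rooted polynomials
$$s\mapsto\varepsilon^{-m}\sigma_k(x+\varepsilon^m\mathbf 1+\varepsilon s\xi)$$
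converge to $\langle\nabla\sigma_k(x),\mathbf 1\rangle+cs^m$, which has nonreal zeros. This contradicts Hurwitz's theorem. By homogeneity, $\sigma_k$ therefore vanishes on $E=\operatorname{span}\{x,\xi\}$.

Assume that $\dim E=2$. By (a), each point of $E\cap\mathcal G_k$ outside $\mathbb R^n_+$ is interior to $E\cap\mathcal G_k$ relative to $E$. So $E\cap\mathcal G_k$ is a pointed two-dimensional cone whose two edges lie in $\mathbb R^n_+$. This forces $x\in\mathbb R^n_+$, a contradiction. □

We now introduce the reciprocal coordinates. Let $\{1,\dots,n\}=I\cup J$ be a partition, let $x_i>0$ for $i\in I$, and let $\rho>0$. Put $r=(\rho/x_i)_{i\in I}$ and $q=x_J/\rho$. Expanding $\sigma_j(x)=\sum_m\sigma_m(x_I)\sigma_{j-m}(x_J)$ gives
$$\sigma_j(x)=\frac{\rho^j}{\prod_{i\in I}r_i}\,\phi_j(r,q),\qquad \phi_j(r,q):=\sum_{s\ge0}\sigma_s(r)\,\sigma_{j-|I|+s}(q).\tag{2.1}$$

## 3. CALM B-DIFFERENTIABILITY OF THE PROJECTORS

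**Definition 3.1** Let $F$ be locally Lipschitz and directionally differentiable at $\bar z$. It is *calmly B-differentiable* at $\bar z$ if
$$F(\bar z+h)-F(\bar z)-F'(\bar z;h)=O(\|h\|^2).$$
It is *strongly semismooth* at $\bar z$ if $F(\bar z+h)-F(\bar z)-Vh=O(\|h\|^2)$ uniformly over $V$ in the Clarke Jacobian $\partial F(\bar z+h)$.

**Theorem 3.2** Let $1\le k\le n$, let $P$ be a convex polyhedron, $T$ an affine map and $B$ a linear map. Let $C$ be a nonempty set of one of the following forms:

(i) $C=\{x\in P\mid T(x)\in\mathcal G_k^n\}$;

(ii) $C=\operatorname{cl}B(\{x\in P\mid T(x)\in\mathcal K_\theta\})$;

(iii) $C=\{X\in\mathbb V\mid\lambda(X)\in\mathcal G_k^n\}$, where $\mathbb V$ is a Euclidean Jordan algebra of rank $n$ and $\lambda(X)$ is the vector of eigenvalues in nonincreasing order.

Then, for any inner product on the ambient space, $\Pi_C$ is strongly semismooth and calmly B-differentiable at every point. If $C$ is a cone, the same holds for $\Pi_{C^*}$ and $\Pi_{C^\circ}$.

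We begin with a criterion. The equivalence of (a) and (b) goes back to [5]. Condition (c) is a quantitative form of the graphical approach to semismoothness in [14].

**Lemma 3.3** Let $C$ be nonempty, closed and convex, and put $\Pi=\Pi_C$, $\bar x=\Pi(\bar z)$ and $\bar y=\bar x-\bar z$. The following are equivalent, and they imply that $\Pi$ is calmly B-differentiable at $\bar z$.

(a) $\Pi$ is strongly semismooth at $\bar z$.

(b) For some $c$, $\|\Pi(\bar z+h)-\bar x-\nabla\Pi(\bar z+h)h\|\le c\|h\|^2$ for almost all small $h$.

(c) For each $(x,y)\in\Gamma_C$ near $(\bar x,\bar y)$, there is $(\dot x,\dot y)\in T_{\Gamma_C}(x,y)$ such that
$$(\dot x,\dot y)=(\bar x-x,\bar y-y)+O(\delta^2),\qquad\delta:=\|(x-\bar x,y-\bar y)\|.\tag{3.1}$$

*Proof.* Rademacher's theorem shows that (a) implies (b).

Assume (b), and put $p_t(h)=(\Pi(\bar z+th)-\bar x)/t$. By Fubini's theorem, for almost all small $h$ we have $\|\frac{d}{dt}p_t(h)\|\le c\|h\|^2$ for almost all $t\in(0,1)$. Integration and continuity in $h$ give, for all small $h$,
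$$\|p_t(h)-p_s(h)\|\le c|t-s|\,\|h\|^2,\qquad 0<s,t\le1.$$
Hence $\Pi'(\bar z;h)=\lim_{s\downarrow0}p_s(h)$ exists, and taking $t=1$ proves calm B-differentiability. Next, let $x-y=\bar z+h$. The same inequality gives
$$\frac{\Pi(\bar z+sh)-x}{1-s}=\bar x-x+O(\|h\|^2).$$
If $\dot x$ is a cluster point of the left side as $s\uparrow1$, then $(\dot x,\dot x+h)$ is a tangent vector satisfying (3.1). This proves (c).

Assume (c). If $\Pi$ is differentiable at $z=x-y$, every tangent vector at $(x,y)$ satisfies $\dot x=\nabla\Pi(z)(\dot x-\dot y)$. Since $\|\nabla\Pi(z)\|\le1$, (3.1) yields the estimate in (b) at every differentiability point near $\bar z$. The estimate passes to limits and convex combinations of Jacobians. Directional differentiability follows from (b), so (a) holds. □

We say that a closed convex set has *property* (S) if its projector is strongly semismooth everywhere. An invariance statement like part (a) below is used in [7]. Part (c) rests on the familiar argument for continuous selections [15].

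**Lemma 3.4** (a) Property (S) is preserved under preimages by surjective affine maps. In particular, it does not depend on the inner product.

(b) If $C$ has (S) as a subset of an affine subspace $M$, then it has (S) in the whole space.

(c) Let $D$ be convex, let $P$ be a polyhedron meeting $D$, and let $B$ be linear. Suppose that every nonempty set $C_F:=\operatorname{cl}B(D\cap\operatorname{aff}F)$, with $F$ a face of $P$, has (S). Then $C:=\operatorname{cl}B(D\cap P)$ has (S). In particular, polyhedra have (S).

*Proof.* Condition (c) of Lemma 3.3 is preserved under products with a subspace and under injective affine maps. If $T$ is surjective with linear part $A$, then
$$\Gamma_{T^{-1}C}=\{(u,A^*y)\mid(Tu,y)\in\Gamma_C\},$$
which is an injective affine image of $\Gamma_C\times\ker A$. This proves (a). In (b), the complementarity set is only multiplied by the orthogonal complement of $M-M$.

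For (c), fix $z$, and put $f(u)=\|Bu-z\|$ and $m=\inf_{D\cap P}f$. Choose a minimal face $F$ with $\inf_{D\cap F}f=m$, and a minimizing sequence $u_j\in D\cap F$. Suppose that $f(u')<m$ for some $u'\in D\cap\operatorname{aff}F$. Then $u'\notin F$, so the segment $[u_j,u']$ meets a proper face of $F$ at a point $u_j'\in D$ with $f(u_j')\le f(u_j)$. One proper face occurs infinitely often, contradicting minimality. Thus $Bu_j$ is a minimizing sequence for the distance from $z$ to both $C$ and $C_F$, and $\Pi_C(z)=\Pi_{C_F}(z)$.

So $\Pi_C$ is a continuous selection of finitely many maps $\Pi_{C_F}$. Near a given $\bar z$, only faces with $\Pi_{C_F}(\bar z)=\Pi_C(\bar z)$ occur. The derivatives of two Lipschitz maps agree almost everywhere on the set where the maps agree. Hence Lemma 3.3(b) passes to $\Pi_C$. □

The main step is the following.

**Proposition 3.5** If an affine subspace $M\subset\mathbb R^n$ meets $\mathcal G_k$, then $C=M\cap\mathcal G_k$ has (S) as a subset of $M$.

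*Proof.* For $k=1$ the set is polyhedral, so let $k\ge2$.

Suppose first that $C\subset\operatorname{bd}\mathcal G_k$. If $C\subset\mathbb R^n_+$, then $C=M\cap\mathbb R^n_+$. Otherwise, take $x\in C\setminus\mathbb R^n_+$. Since $\sigma_k$ vanishes on every segment in $C$, Lemma 2.1(b) gives $C\subset\mathbb Rx$. In both situations $C$ is polyhedral.

We may thus fix $x^\circ\in M\cap\operatorname{int}\mathcal G_k$. Let $L=M-M$, and let $Q$ be the orthogonal projector onto $L$. By the sum rule for normal cones, the complementarity set relative to $M$ is
$$\Gamma=\{(x,Qw)\mid x\in C,\ w\in\mathcal G_k^*\cap x^\perp\}.$$
There is $c>0$ such that all these pairs satisfy
$$\langle Qw,x^\circ-x\rangle=\langle w,x^\circ\rangle\ge c\|w\|.\tag{3.2}$$
By (3.2) and Lemma 2.1(a), $S:=M\cap\{\sigma_k=0\}$ is a smooth hypersurface of $M$ near each point of $M\cap\operatorname{bd}\mathcal G_k$ outside $\mathbb R^n_+$.

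To verify Lemma 3.3(c), it suffices to take an arbitrary sequence $(x,y)=(x,Qw)\to(\bar x,\bar y)$ in $\Gamma$ and to construct tangent vectors satisfying (3.1) along a subsequence. We omit the sequence index and pass to subsequences freely. By (3.2), we may assume that $w\to\bar w$, so $\bar y=Q\bar w$. We consider the following cases.

**Case 1:** $w=0$ throughout, or $x\in\mathbb R^n_+$ throughout. In the second situation, we may assume that $x$ has a fixed support. Since $w\ge0$, both $w$ and $\bar w$ vanish on that support, while $\bar x$ vanishes off it. In both situations $\langle x,\bar w\rangle=\langle\bar x,w\rangle=0$. Hence the segment from $(x,y)$ to $(\bar x,\bar y)$ lies in $\Gamma$, and (3.1) holds with no error.

In the remaining cases, $x\in\operatorname{bd}\mathcal G_k\setminus\mathbb R^n_+$ and $w$ is a positive multiple of $\nabla\sigma_k(x)$.

**Case 2:** $\bar x\notin\mathbb R^n_+$. Since $Q\nabla\sigma_k(\bar x)\ne0$, the map $(x',\mu)\mapsto(x',\mu Q\nabla\sigma_k(x'))$ locally embeds $S\times\mathbb R$ as a smooth manifold through $(\bar x,\bar y)$. This manifold contains $(x,y)$, and its part with $\mu>0$ lies in $\Gamma$. A chord of length $\delta$ of a smooth manifold is within $O(\delta^2)$ of the tangent space at either endpoint. This gives (3.1).

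**Case 3:** $\bar x\in\mathbb R^n_+$. We proceed in four steps.

*Step 1: coordinates.* After relabelling, $x_n=\min_ix_i=-\rho$ with $\rho>0$. Then $\bar x_n=0$ and $\rho\le\delta$. We may assume that $x_i/\rho\to+\infty$ for $i$ in a set $I$, possibly empty, and that $x_i/\rho$ converges for $i$ in its complement $J$. In the notation of (2.1),
$$r_i>0,\qquad r\to0,\qquad q\to\bar q,\qquad q_n=\bar q_n=-1.$$
We have $\bar x_J=0$, so $I_0:=\operatorname{supp}\bar x\subset I$. Put $L_J:=\{v_J\mid v\in L\}$ and $d:=x^\circ_J$. Since $x-\bar x$ and $x^\circ-\bar x$ lie in $L$, the vectors $q$, $\bar q$ and $d$ lie in $L_J$.

If $|I|\ge k$, then $\sigma_{s+1}(r)\le\sigma_1(r)\sigma_s(r)$ gives
$$\phi_k(r,q)=\sigma_{|I|-k}(r)(1+o(1))>0,$$
contrary to $\sigma_k(x)=0$. Thus $l:=k-|I|\ge1$. Passing to the limit in the signs given by (2.1) shows that $\bar q\in\operatorname{bd}\mathcal G_l^{|J|}$. As $\bar q_n=-1$, Lemma 2.1 applies to $\bar q$. Write
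$$\phi(r,q):=\phi_k(r,q)=\sigma_l(q)+\sigma_1(r)\sigma_{l+1}(q)+O(\|r\|^2).$$
Differentiating (2.1) at a zero of $\sigma_k$ shows that $\nabla\sigma_k(x)$ is a positive multiple of $W(r,q)$, where $W$ is the polynomial map
$$W_i=-r_i^2\,\partial_{r_i}\phi\quad(i\in I),\qquad W_J=\nabla_q\phi.$$
So $w=\mu W(r,q)$ with $\mu>0$, and $y=Y(\mu,r,q):=\mu QW(r,q)$. The limit $\bar W=(0,\nabla\sigma_l(\bar q))$ of $W(r,q)$ is a nonzero element of $\mathcal G_k^*\cap\bar x^\perp$. Therefore $\mu\to\bar\mu\ge0$, and (3.2) gives
$$Q\bar W\ne0,\qquad\langle\nabla\sigma_l(\bar q),d\rangle>0.\tag{3.3}$$

*Step 2: tangent vectors.* Fix a linear map $R:L_J\to L$ with $(Rv)_J=v$. For $\kappa\in\{1,2\}$ and $\dot q\in L_J$, put
$$g=R\big((1-\kappa)q+\dot q\big),\qquad\dot x=\bar x-x+\rho g,\qquad\dot r_i=\Big(1-\kappa-\frac{\bar x_i}{x_i}\Big)r_i-r_i^2g_i.\tag{3.4}$$
Then $\dot x\in L$. If $x$ moves with velocity $\dot x$ and $\rho$ with velocity $-\kappa\rho$, direct differentiation shows that $(r,q)$ moves with velocity $(\dot r,\dot q)$. By (2.1), the equation
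$$D\phi(r,q)(\dot r,\dot q)=0\tag{3.5}$$
says that $\dot x$ is tangent to $S$ at $x$. When it holds, we move $x$ along a curve in $S$ and move $\mu>0$ with any velocity $\dot\mu$. This gives
$$(\dot x,\dot y)\in T_\Gamma(x,y),\qquad\dot y:=DY(\mu,r,q)(\dot\mu,\dot r,\dot q).\tag{3.6}$$

We shall take $\dot q=\dot q^{\,0}+sd$ for a prescribed $\dot q^{\,0}\in L_J$. The left side of (3.5) is then affine in $s$, and its slope tends to $\langle\nabla\sigma_l(\bar q),d\rangle>0$. So (3.5) has a solution $s$, bounded by a constant times the absolute value of the left side at $s=0$.

*Step 3: the subcase $\bar\mu=0$.* Here $\bar y=0$, and $\mu=O(\delta)$ by (3.3). Take $\kappa=1$, $\dot q^{\,0}=0$ and $\dot\mu=-\mu$. For $i\in I_0$ we have $r_i=O(\rho)=O(\delta)$, and for the other indices $\bar x_i=0$. Thus $\dot r=O(\delta)$ at $s=0$. Consequently $s$, $\dot q$, $g$ and $\dot r$ are all $O(\delta)$. By (3.4) and (3.6),
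$$\dot x=\bar x-x+O(\delta^2),\qquad\dot y=-y+\mu\,O(\delta)=-y+O(\delta^2).$$
This is (3.1).

*Step 4: the subcase $\bar\mu>0$.* If $l\ge2$, put $q^*=\bar q$. If $l=1$, put $q^*=q-\sigma_1(q)d/\sigma_1(d)$; then $\|q-q^*\|=O(\|r\|)$, because $\phi(r,q)=0$. In both situations,
$$q^*\in L_J,\qquad q^*\to\bar q,\qquad\phi(0,q^*)=0,\qquad Y(\bar\mu,0,q^*)=\bar y.$$
We claim that
$$\eta:=\|(\mu-\bar\mu,\,r,\,q-q^*)\|=O(\delta).\tag{3.7}$$
Otherwise, along a subsequence, $\delta/\eta\to0$ and
$$(\mu-\bar\mu,r,q-q^*)/\eta\to(\alpha,\beta,\zeta)\ne0,\qquad\beta\ge0,\quad\zeta\in L_J.$$
Put $b=\sigma_1(\beta)$. Divide the relations $\phi(r,q)-\phi(0,q^*)=0$ and $Y(\mu,r,q)-Y(\bar\mu,0,q^*)=O(\delta)$ by $\eta$, and pass to the limit. The components $W_i$, $i\in I$, have zero derivative at $r=0$. With $\sigma_l$, $\sigma_{l+1}$ and their derivatives evaluated at $\bar q$, we obtain
$$\langle\nabla\sigma_l,\zeta\rangle+b\,\sigma_{l+1}=0,\qquad\omega:=\alpha\nabla\sigma_l+\bar\mu\big(\nabla^2\sigma_l\,\zeta+b\nabla\sigma_{l+1}\big)\perp L_J.$$
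Euler's identities and $\sigma_l(\bar q)=0$ give
$$0=\langle\omega,\bar q\rangle=\bar\mu\big((l-1)\langle\nabla\sigma_l,\zeta\rangle+(l+1)b\,\sigma_{l+1}\big)=2\bar\mu\,b\,\sigma_{l+1}.$$
Since $\sigma_{l+1}(\bar q)<0$, we get $b=0$. Hence $\beta=0$ and $\langle\nabla\sigma_l,\zeta\rangle=0$.

If $l=1$, then $\zeta=0$, because $\|q-q^*\|=O(\|r\|)$. If $l\ge2$, then $0=\langle\omega,\zeta\rangle=\bar\mu\langle\nabla^2\sigma_l\zeta,\zeta\rangle$, so $\zeta\in\mathbb R\bar q$ by Lemma 2.1(b). As $\zeta_n=0$ and $\bar q_n=-1$, again $\zeta=0$. Finally, $\langle\omega,d\rangle=0$ and (3.3) give $\alpha=0$. This contradiction proves (3.7).

Now take $\dot\mu=\bar\mu-\mu$ and $\dot q^{\,0}=q^*-q$. Take $\kappa=1$ if $I=I_0$, and $\kappa=2$ otherwise. We check that, for $s=O(\delta^2)$,
$$\dot r=-r+O(\delta^2),\qquad\rho g=O(\delta^2).\tag{3.8}$$

- If $I=I_0$, then $\bar x_i/x_i=1+O(\delta)$ for all $i\in I$, and $r$, $\rho$ and $g$ are $O(\delta)$. So (3.8) follows from (3.4).
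- If there is $i\in I\setminus I_0$, then $x_i\le\delta$, so $\rho=x_ir_i=O(\delta^2)$. The vector $g$ is bounded. For $j\in I\setminus I_0$, (3.4) reads $\dot r_j=-r_j-r_j^2g_j$. For $j\in I_0$, both $r_j$ and $\dot r_j$ are $O(\rho)=O(\delta^2)$. So (3.8) holds again.

By (3.7), (3.8) and Taylor's formula, the left side of (3.5) at $s=0$ equals
$$\phi(0,q^*)-\phi(r,q)+O(\delta^2)=O(\delta^2).$$
Thus the solution $s$ of (3.5) is indeed $O(\delta^2)$. For this $s$, we have $\dot x=\bar x-x+O(\delta^2)$ and
$$(\dot\mu,\dot r,\dot q)=(\bar\mu,0,q^*)-(\mu,r,q)+O(\delta^2).$$
Taylor's formula for $Y$ now gives $\dot y=\bar y-y+O(\delta^2)$, which is (3.1). □

*Proof of Theorem 3.2.* By Lemmas 3.3 and 3.4(a), it suffices to prove (S) for one inner product. The assertion on dual and polar cones then follows from Moreau's decomposition.

(i) Let $F$ be a face of $P$ and put $M=T(\operatorname{aff}F)$. The set $\{x\in\operatorname{aff}F\mid T(x)\in\mathcal G_k\}$ is the preimage of $M\cap\mathcal G_k$ under a surjective affine map onto $M$. If nonempty, it has (S) by Proposition 3.5 and Lemma 3.4(a), (b). Now apply Lemma 3.4(c) with $B$ the identity.

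(ii) By Lemma 3.4(c), we may assume that $P$ is an affine subspace. Let $T'$ be the composition of $T$ with an affine right inverse of $B:P\to B(P)$. Let $N$ be the image of $(P-P)\cap\ker B$ under the linear part of $T$. Then
$$C=\operatorname{cl}\{u\in B(P)\mid T'(u)\in\mathcal K_\theta+N\}.$$
There are three possibilities.

- If $N$ meets $\operatorname{int}\mathcal K_\theta$, then $C=B(P)$.
- If $N\cap\mathcal K_\theta$ is a boundary ray, then $N$ lies in the hyperplane tangent along that ray. The sum $\mathcal K_\theta+N$ is the union of $N$ and the open half-space $U$ on the side of the cone. Indeed, adding a large vector of the ray to any point of $U$ gives a point of $\mathcal K_\theta$. So $C$ is the preimage in $B(P)$ of $\operatorname{cl}U$ or of $N$, according as $T'$ does or does not take a value in $U$. It is therefore polyhedral.
- If $N\cap\mathcal K_\theta=\{0\}$, then $\mathcal K_\theta+N$ is closed and equals $(\mathcal K_\theta^*\cap N^\perp)^*$. Moreover, $N^\perp$ meets $\operatorname{int}\mathcal K_\theta^*$. Within $N^\perp$, the section $\mathcal K_\theta^*\cap N^\perp$ is thus a half-line or is linearly isomorphic to a circular cone, and so is its dual. Hence $C$ has the form (i) with $k\le2$.

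(iii) We transfer (S) from eigenvalues; for matrix spaces, transfer results of this kind appear in [16]. Use the trace inner product. The set $C$ is closed and convex, and $\|\lambda(X)-\lambda(Z)\|\le\|X-Z\|$ [17]. Consequently, for every Jordan frame $c_1,\dots,c_n$,
$$\Pi_C\Big(\sum z_ic_i\Big)=\sum\Pi_{\mathcal G_k}(z)_i\,c_i.\tag{3.9}$$
Let $\mathfrak A$ be the product of the automorphism groups of the simple ideals of $\mathbb V$. This is a compact Lie group of isometries preserving $C$. Each factor is transitive on the ordered Jordan frames of its ideal [18, Theorem IV.2.5]. Hence the elements with a given eigenvalue vector form finitely many compact $\mathfrak A$-orbits.

Fix $\bar Z$, and let $Z=\sum z_ic_i$ be nearby, with $z=\lambda(Z)$. Put $\varepsilon=\|Z-\bar Z\|$, $\bar z=\lambda(\bar Z)$ and $Z'=\sum\bar z_ic_i$. Then $\|Z'-\bar Z\|\le2\varepsilon$, so $Z'$ lies in the orbit of $\bar Z$ when $\varepsilon$ is small. The orbit map is a submersion onto the orbit. Hence $\bar Z=e^DZ'$ for some $D$ in the Lie algebra of $\mathfrak A$ with $\|D\|=O(\varepsilon)$.

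Let $(X,Y)$, $(X',Y')$ and $(\bar X,\bar Y)$ be the points of $\Gamma_C$ with parameters $Z$, $Z'$ and $\bar Z$. Then
$$(\bar X,\bar Y)=(e^DX',e^DY')=(X'+DX,\ Y'+DY)+O(\varepsilon^2).$$
By (i), there is a tangent vector $(\dot x,\dot y)$ to $\Gamma_{\mathcal G_k}$ satisfying (3.1) for the parameters $z$ and $\bar z$. Lift a sequence defining this tangent vector by (3.9), and apply $e^{tD}$ with the same step sizes $t$. We obtain the tangent vector
$$\Big(\sum\dot x_ic_i+DX,\ \sum\dot y_ic_i+DY\Big)\in T_{\Gamma_C}(X,Y).$$
It equals $(\bar X-X,\bar Y-Y)+O(\varepsilon^2)$, so Lemma 3.3 applies. □

**Corollary 3.6** The projectors onto the following sets are strongly semismooth and calmly B-differentiable everywhere:

(a) all derivative relaxations, in any interior direction, of a full-dimensional polyhedral cone or of a symmetric cone, and their duals. The relaxations are taken with respect to a product of defining linear forms and to the determinant, respectively;

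(b) finite intersections, and closures of finite sums, of circular cones with vertex $0$ and arbitrary axes and angles;

(c) nonempty intersections of finitely many Euclidean balls.

*Proof.* The relaxations of $\{\ell_1\ge0,\dots,\ell_n\ge0\}$ in the direction $e$ are the cones $\{x\mid(\ell_i(x)/\ell_i(e))_i\in\mathcal G_k^n\}$. Those of a symmetric cone have the form (iii), after a cone automorphism sending $e$ to the unit. This proves (a).

An intersection in (b) is the image of $\{(s,x)\mid\|x\|\le s\le\langle a_j,x\rangle\ \forall j\}$ under $(s,x)\mapsto x$, so it has the form (ii). Sums follow by duality. For (c), use $\|x\|^2\le s\le\ell_j(x)$ with affine $\ell_j$, noting that $\|x\|^2\le s$ means $(s+1,s-1,2x)\in\mathcal K_{\pi/4}$. □

The next two examples show that the restrictions in Theorem 3.2(i), (ii) cannot simply be removed.

**Example 3.7** (two circular cones) Let
$$C=\{x\in\mathbb R^4\mid x_1\ge x_3^2,\ x_1x_2\ge x_4^2,\ x_2\ge0\}.$$
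This set is defined by two strictly feasible affine constraints with values in $\mathcal K_{\pi/4}\subset\mathbb R^3$. For $0<s<1$, both constraints are active at $x=(s^6,s^4,s^3,s^5)$. Combining their gradients gives $(x,y)\in\Gamma_C$ for
$$y=(1-s^2)(1,0,-2s^3,0)+s^{-2}(s^4,s^6,0,-2s^5).$$
With $\bar z=(-1,0,0,0)$ and $h=(0,0,3,2)$, we have $x-y=\bar z+s^3h+O(s^5)$. Since $\Pi_C$ is nonexpansive,
$$\Pi_C(\bar z+th)=(0,\,t^{4/3},\,t,\,0)+O(t^{5/3}).$$
Thus $\Pi_C$ is not calmly B-differentiable at $\bar z$.

**Example 3.8** (a linear image for $k=3$) Let $C$ be the image under $(u,a,v)\mapsto(v,a)$ of the compact set
$$0\le u\le1,\qquad0\le a\le1,\qquad\big(1,\,u+v,\,u-v,\,\tfrac{a-u}2\big)\in\mathcal G_3^4.$$
Here
$$\sigma_3=ua+\tfrac12u^2(a-u)-v^2\big(1+\tfrac{a-u}2\big).$$
Feasibility implies $3ua\ge u^3+v^2$, and hence $3a\ge|v|^{4/3}$. On the other hand, $(u,a,v)=(s^2,2s^4,s^3)$ is feasible for small $s\ge0$. So $h=(1,0)\in T_C(0)$ and $\Pi_C'(0;h)=h$. However,
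$$\|\Pi_C(th)-th\|=\operatorname{dist}(th,C)\ge c\,t^{4/3}$$
for some $c>0$ and all small $t>0$. Thus $\Pi_C$ is not calmly B-differentiable at $0$.

## 4. APPLICATION

We first apply Theorem 3.2 to normal cones, following the argument of [1, 2].

**Theorem 4.1** For every set $C$ in Theorem 3.2, $N^\pi_{\Gamma_C}=\widehat N_{\Gamma_C}$ at every point of $\Gamma_C$.

*Proof.* Proximal normals are always Fréchet normals. Conversely, let $(x,y)\in\Gamma_C$ be near $(\bar x,\bar y)\in\Gamma_C$. Put $h=(x-y)-(\bar x-\bar y)$ and $a=\Pi_C'(\bar x-\bar y;h)$. Then $(a,a-h)\in T_{\Gamma_C}(\bar x,\bar y)$, and calm B-differentiability gives
$$(x-\bar x,y-\bar y)=(a,a-h)+O(\|h\|^2).$$
Pairing with a Fréchet normal yields the proximal inequality. □

For Gårding cones these normal cones can be computed. Let $(\bar x,\bar y)\in\Gamma:=\Gamma_{\mathcal G_k}$. Define a cone $\mathcal T$ and a symmetric matrix $H$ as follows.

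(a) If $\bar x\in\operatorname{int}\mathcal G_k$, put $\mathcal T=\mathbb R^n$ and $H=0$.

(b) If $\bar x\in\operatorname{bd}\mathcal G_k\setminus\mathbb R^n_+$, write $\bar y=\mu\nabla\sigma_k(\bar x)$ with $\mu\ge0$, and put
$$\mathcal T=\{a\mid\langle\nabla\sigma_k(\bar x),a\rangle\ge0\},\qquad H=-\mu\nabla^2\sigma_k(\bar x).$$

(c) If $\bar x\in\operatorname{bd}\mathcal G_k\cap\mathbb R^n_+$, let $I$ be its support and $J$ the complement. With $l=k-|I|\ge1$ and $\tau=\sum_{i\in I}1/\bar x_i$, put
$$\mathcal T=\{a\mid a_J\in\mathcal G_l^{|J|}\},\qquad H=\frac{2\tau}{l+1}\operatorname{Diag}(\bar y).$$

**Theorem 4.2** With $\mathcal C:=\mathcal T\cap\bar y^\perp$, we have
$$N^\pi_\Gamma(\bar x,\bar y)=\widehat N_\Gamma(\bar x,\bar y)=\{(u,v)\mid v\in-\mathcal C,\ u-Hv\in\mathcal C^\circ\}.$$

*Proof.* First, $\mathcal T=T_{\mathcal G_k}(\bar x)$. This is clear in (a) and (b). In (c), apply (2.1) to $\bar x+ta$ with $\rho=t$. As $t\downarrow0$, $\phi_j\to\sigma_{j-|I|}(a_J)$ for $|I|<j\le k$, while $\sigma_j(\bar x)>0$ for $j\le|I|$. This gives $\operatorname{int}\mathcal T\subset T_{\mathcal G_k}(\bar x)\subset\mathcal T$, and hence equality.

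Put $\Delta_t(a)=2\langle\bar y,a\rangle/t$ if $\bar x+ta\in\mathcal G_k$, and $\Delta_t(a)=+\infty$ otherwise. We show that, as $t\downarrow0$, $\Delta_t$ epi-converges to the function equal to $\langle Ha,a\rangle$ on $\mathcal C$ and to $+\infty$ elsewhere.

We have $\Delta_t\ge0$, and the lower epi-limit is infinite outside $\mathcal C$. If $\bar y=0$, the claim follows from the convergence of $(\mathcal G_k-\bar x)/t$ to $\mathcal T$. In case (b) with $\bar y\neq0$, it follows from Taylor's formula for $\sigma_k$. It remains to treat (c) with $\bar y\ne0$ and $a\in\mathcal C$. Note that $\bar y\ge0$ and $\bar y_I=0$.

**Case 1:** $a_J\ge0$. Then $\bar y_ja_j=0$ for all $j$, and $\bar x+ta\in\mathbb R^n_+$ for small $t$. Hence $\Delta_t(a)=0=\langle Ha,a\rangle$.

**Case 2:** $a_J$ has a negative entry. Then $a_J\in\operatorname{bd}\mathcal G_l^{|J|}$, and $\bar y_J=\mu\nabla\sigma_l(a_J)$ with $\mu>0$. By (2.1) and Lemma 2.1(a), as $(t,a')\to(0,a)$, the condition $\bar x+ta'\in\mathcal G_k$ takes the form
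$$\sigma_l(a'_J)+t\tau\sigma_{l+1}(a_J)+o(t)\ge0.$$
Write $a'_J=a''+s\mathbf 1$ with $a''\in\operatorname{bd}\mathcal G_l^{|J|}$ and $s\to0$. Then
$$\mu\sigma_l(a'_J)=s\big(\langle\bar y_J,\mathbf 1\rangle+o(1)\big),\qquad\langle\bar y,a'\rangle\ge s\langle\bar y_J,\mathbf 1\rangle,$$
with equality in the second relation if $a''=a_J$. So the lower epi-limit is at least $-2\mu\tau\sigma_{l+1}(a_J)$. This value is attained by taking $a''=a_J$ and a suitable $s=O(t)$. The identity
$$\sum_jq_j^2\,\partial_j\sigma_l(q)=\sigma_1(q)\sigma_l(q)-(l+1)\sigma_{l+1}(q)$$
shows that it equals $\langle Ha,a\rangle$.

For a closed proper convex function that is twice epi-differentiable, the graphical derivative of the subdifferential is the subdifferential of half the second epi-derivative [19, Theorem 13.40]. Applied to the indicator function of $\mathcal G_k$, this gives
$$T_\Gamma(\bar x,\bar y)=\{(a,b-Ha)\mid a\in\mathcal C,\ b\in\mathcal C^*,\ \langle a,b\rangle=0\}.$$
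Thus $(u,v)$ is a Fréchet normal exactly when $\langle u-Hv,a\rangle+\langle v,b\rangle\le0$ for all such pairs $(a,b)$. Taking $b=0$ and $a=0$ separately gives the two stated conditions, and they are also sufficient. Theorem 4.1 completes the proof. □

For $k=2$, a linear change of variables gives the Fréchet normal cone to the circular cone complementarity set, which is the subject of [3, Theorem 4.1].

For general $k$, suppose that $\bar\xi$ locally minimizes $f$ subject to $F(\xi)\in\Gamma$, where $f$ and $F$ are continuously differentiable and $\nabla F(\bar\xi)$ is surjective. By [19, Exercise 6.7 and Theorem 6.12], there are multipliers $(u,v)$ with
$$\nabla f(\bar\xi)+\nabla F(\bar\xi)^{\mathrm T}(u,v)=0,\qquad v\in-\mathcal C,\qquad u-Hv\in\mathcal C^\circ,$$
where $\mathcal C$ and $H$ are computed at $F(\bar\xi)$.

## 5. CONCLUSION

Calm B-differentiability of the circular cone projector extends, in the stronger form of strong semismoothness, to all nonempty polyhedral sections of Gårding cones and to all derivative relaxations of symmetric cones. For a single circular cone it also survives closed linear images of such sections. It can fail for two circular cones, and for linear images when $k=3$. By [7], arbitrary affine constraints cannot be added in the symmetric cone case without losing strong semismoothness.

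Our estimates are pointwise, with constants depending on the set and the base point. Explicit constants, and the limiting normal cone to the Gårding cone complementarity set, remain to be determined.
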